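# Fully-Corrective Gradient Boosting on Separable Data: Tight Convergence Rates and the Price of Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully-corrective greedy (FCG) boosting refits all of its coefficients in every round. It is often paired with a loss that is Lipschitz or that vanishes beyond a finite margin. We determine what such a loss costs on data that are separable with margin $\gamma$. For a broad class of convex losses, the worst-case number of rounds needed to reach training error $\varepsilon$ is given, up to constants, by an explicit sum involving two derivatives of the loss, provided $\gamma$ is small and $\varepsilon$ is not exponentially small in $\gamma^{-2}$. The answer is $\Theta(\gamma^{-2}\varepsilon^{-1})$ for the squared hinge, $\Theta(\gamma^{-2}\varepsilon^{-1/(p-1)})$ for the $p$-th power of the hinge with $p\ge2$, and $\Theta(\gamma^{-2}\log^2(1/\varepsilon))$ for the logistic loss. No loss in the class attains the bound of AdaBoost. The cost is also statistical. With $m$ noise-free samples and a constant margin, every iterate of FCG boosting with the squared hinge can have test error at least $m^{-1/2-O(\gamma^2)}$, whereas AdaBoost achieves $m^{-1}$ up to logarithms. For the $p$-th power of the hinge, the corresponding sharp exponent is $(p-1)/p$.

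## I. Introduction

Boosting turns weak prediction rules into an accurate one. If some vote of the weak learners has margin $\gamma$ on the sample, AdaBoost [2] reaches training error $\varepsilon$ in $O(\gamma^{-2}\log(1/\varepsilon))$ rounds, which is the optimal order [1]. The interpretation of AdaBoost as greedy minimization of the exponential loss [3] led to many variants with other update schemes and other losses.

The most thorough update scheme is the fully-corrective one, which minimizes the empirical risk over all weak learners selected so far [4]–[7]. The exponential loss, being sensitive to outliers, is commonly replaced by the logistic loss or a smoothed hinge. Zeng, Zhang and Lin [8] combined the FCG update with the squared hinge. This loss vanishes beyond margin one, so the estimator can be truncated without increasing its risk. They proved an $O(1/k)$ convergence rate after $k$ rounds and, with early stopping, a learning rate that approaches $(m/\log m)^{-1/2}$ as the noise decreases.

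Their work leaves a basic question open. Does the resulting algorithm still boost as well as AdaBoost when there is no noise? The question of which losses yield boosting algorithms goes back to [9]. With the exponential loss, the FCG update inherits the guarantee of AdaBoost. For general smooth losses, the standard bound is $O(1/k)$ [5]. For the logistic loss, there are geometric rates with sample-dependent constants [10] and polylogarithmic sparsity bounds for greedy methods [11]. We know of no matching lower bounds. Approximation theory cannot supply them, because a sample with margin $\gamma$ is always separated by $O(\gamma^{-2}\log m)$ weak learners.

The purpose of this paper is to answer this question for a whole class of losses. The contributions are the following.

- *Convergence side:* We give matching upper and lower bounds on the number of rounds as a function of the loss. With the squared hinge, the dependence on $1/\varepsilon$ is exponentially worse than for AdaBoost. The logistic loss is optimal within the class, and it still loses a factor $\log(1/\varepsilon)$.
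- *Generalization side:* We find the sharp noise-free learning exponent for each power $p\ge2$ of the hinge. In particular, the exponent $1/2$ in [8] cannot be improved by a better analysis or by any stopping rule.
- *Technical side:* We construct a dictionary on which exact greedy selection and exact refitting repair only a tiny part of the error at a time, although every selected learner has edge at least $\gamma$.

The closest negative results concern other settings. LPBoost, whose objective is not smooth, can need a number of rounds linear in $m$ [12]. Convex losses can be defeated by label noise [13]. AdaBoost misses the optimal sample complexity of [15] by a logarithmic factor [14]; see also [16]. The gap found here is polynomial and occurs for a smooth loss without noise. We borrow the use of ill-conditioned triangular dictionaries from [17] and the idea of steering errors onto unsampled points from [14].

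Section II describes the algorithm and the losses, and Section III states the results. Section IV presents the hard instance. Section V contains the proofs, and Section VI concludes.

## II. The Method

### A. Boosting

Let $D=\{(x_i,y_i)\}_{i=1}^m$ with $y_i\in\{-1,1\}$, and let $\mathcal G_n$ be a dictionary of $n$ weak learners with values in $[-1,1]$. The sample has *margin* $\gamma$ if some convex combination $f$ of the dictionary satisfies $y_if(x_i)\ge\gamma$ for all $i$. The *training error* of a function $f$ is the fraction of points with $y_if(x_i)\le0$.

A *loss* is a convex, nonincreasing, continuously differentiable function $\phi$ with infimum zero. Its *weight function* is $w=-\phi'$, and we scale $\phi$ so that $w(0)=1$. Put
$$\tau=\inf\{t:w(t)=0\}\in(0,\infty].$$
The loss *admits truncation* if $\tau<\infty$.

### B. Fully-corrective greedy update scheme

**Algorithm 1 (FCG boosting with loss $\phi$).** Set $f_{D,0}=0$. For $k=1,2,\dots$:

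1. Give point $i$ the weight $\omega_i=w(y_if_{D,k-1}(x_i))$. Halt if all weights vanish.
2. Select $g_k\in\mathcal G_n$ maximizing $\sum_i\omega_iy_ig(x_i)$.
3. Let $f_{D,k}$ minimize $\frac1m\sum_i\phi(y_if(x_i))$ over $\operatorname{span}\{g_1,\dots,g_k\}$.

For the squared hinge this is the algorithm of [8]. All our results hold for any tie-breaking and any choice of minimizer. They also hold if step 2 maximizes the absolute value.

If $\tau=\infty$, the infimum in step 3 may not be attained. We then use the limit in $(-\infty,\infty]^m$ of the margins of a minimizing sequence, with $\phi(\infty)=w(\infty)=0$. The classifier returned is an element of the span with the same signs on the sample. Lemma 1 shows that one exists.

### C. Loss functions

We use two conditions on the loss.

**Assumption 1.** The function $\log w$ is concave on $(-\infty,\tau)$, and $w$ is convex on $[0,\infty)$.

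**Assumption 2.** The loss admits truncation or is Lipschitz.

Under Assumption 1, $w$ is strictly decreasing on $[0,\tau)$. The relative curvature $\kappa=-w'/w=\phi''/|\phi'|$, defined with right derivatives, is nondecreasing. Let $t_i$ solve $w(t_i)=2^{-i}$, and define
$$\kappa_i=\kappa(t_i),\qquad q_i=t_i\kappa_i,\qquad Q(\varepsilon)=\sum_{i=1}^{\lceil\log_2(1/\varepsilon)\rceil}q_i .$$
The following losses satisfy both assumptions.

| Loss | $w(t)$ | $q_i$ | Order of $Q(\varepsilon)$ |
|---|---|---|---|
| Squared hinge | $(1-t)_+$ | $2^i-1$ | $\varepsilon^{-1}$ |
| Modified Huber | $\min\{2,(1-t)_+\}$ | $2^i-1$ | $\varepsilon^{-1}$ |
| Hinge to the power $p\ge2$ | $(1-t)_+^{p-1}$ | $(p-1)(2^{i/(p-1)}-1)$ | $\varepsilon^{-1/(p-1)}$ |
| Flat hinge | $\exp(-\frac{2t}{1-t})\mathbf 1_{t<1}$ | $i\ln2+\frac12(i\ln2)^2$ | $\log^3(1/\varepsilon)$ |
| Logistic | $2/(1+\exp t)$ | $(1-2^{-i-1})\ln(2^{i+1}-1)$ | $\log^2(1/\varepsilon)$ |

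## III. Convergence and Generalization Error Analysis

Let $T(\gamma,\varepsilon)$ be the largest number of rounds that Algorithm 1 can take before its training error is first at most $\varepsilon$, over all samples and dictionaries with margin $\gamma$.

**Theorem 1.** *Under Assumption 1, for all $\gamma,\varepsilon\in(0,1)$,*
$$T(\gamma,\varepsilon)\le 32\,\gamma^{-2}Q(\varepsilon).$$
*If Assumption 2 also holds, there are $c,C>0$, depending only on $\phi$, such that*
$$T(\gamma,\varepsilon)\ge c\,\gamma^{-2}Q(\varepsilon)$$
*whenever $\varepsilon\le c$ and $\gamma^2\log(2+Q(\varepsilon))\le c$. The lower bound holds on a sample of size at most $(\gamma\varepsilon)^{-C}$.*

Up to the value of $c$, the range of the lower bound is $\varepsilon\ge\exp(-c/\gamma^2)$ for powers of the hinge. It is $\varepsilon\ge\exp(-\exp(c/\gamma^2))$ for the logistic loss.

We show in (2) that $q_i\ge i\ln 2$ for every loss satisfying Assumption 1. Hence every loss satisfying both assumptions needs $\Omega(\gamma^{-2}\log^2(1/\varepsilon))$ rounds in this range, and the logistic loss is the best of them. Assumption 2 cannot be dropped: the exponential loss satisfies Assumption 1 and needs only $O(\gamma^{-2}\log(1/\varepsilon))$ rounds.

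Now let $D$ be drawn independently from a distribution $\rho$, and let $\mathcal R$ denote the misclassification error. The Bayes error is zero in both of the following theorems.

**Theorem 2.** *Let Assumption 1 hold, and suppose that a convex combination $f$ of $\mathcal G_n$ satisfies $yf(x)\ge\gamma$ almost surely. Stop Algorithm 1 at the first $k$ with training error at most $\varepsilon$. Then, with confidence $1-\delta$,*
$$\mathcal R(\operatorname{sgn}f_{D,k})\le2\varepsilon+C\,\frac{\gamma^{-2}Q(\varepsilon)\log(2mn)+\log(2/\delta)}m ,$$
*where $C$ is an absolute constant.*

Fix $\gamma$ and let $n$ be polynomial in $m$. For the $p$-th power of the hinge, optimizing $\varepsilon$ gives the rate $(m/\log m)^{-(p-1)/p}$. For the logistic loss and the flat hinge, the rate is $m^{-1}$ up to logarithms. The next theorem shows that the slower rates are real. It does not require Assumption 1.

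**Theorem 3.** *Let $p\ge2$. Suppose that $\tau=1$ and $w(t)\ge c_0(1-t)^{p-1}$ on $[0,1]$ for some $c_0>0$. There are $\gamma_0,C>0$, depending only on $\phi$ and $p$, with the following property. Fix $\gamma\le\gamma_0$. For every large $m$, there are a dictionary of size $m$ and a distribution under which $y=g^*(x)/\gamma$ for one of the weak learners $g^*$, such that, with probability tending to one,*
$$\min_{k\ge1}\ \mathcal R(\operatorname{sgn}f_{D,k})\ \ge\ m^{-\frac{p-1}p-C\gamma^2}.$$
*Moreover, Algorithm 1 makes at least $m^{1/p-C\gamma^2}$ rounds before it fits the sample.*

The minimum runs over all iterates, so the bound applies to every stopping rule, even one that knows $\rho$. Thus $(p-1)/p$ is the best exponent that is valid for all constant margins. It equals $1/2$ for the squared hinge and $2/3$ for the cubed hinge.

Write $\eta(x)=\mathbb P[y=1\mid x]$. In Theorem 3 we have $\eta-1/2=g^*/(2\gamma)$. The sparseness assumption of [8] therefore holds with zero approximation error, and their noise condition holds with every exponent. Their limiting exponent $1/2$ is sharp even in this most favorable case.

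The same barrier applies to every loss for which $t=2\eta-1$ always minimizes $\eta\phi(t)+(1-\eta)\phi(-t)$, a property on which the analysis in [8] rests. Such a loss satisfies $(1+t)w(t)=(1-t)w(-t)$ on $[0,1]$. Hence $w(1)=0$ and $w(t)\ge(1-t)/2$, and Theorem 3 applies with $p=2$.

## IV. A Hard Instance

Both lower bounds use one construction, which needs only Assumption 2. Algorithm 1 sees a learner $g$ only through the product $h=yg$. We therefore specify these products and leave the labels arbitrary.

**Constants.** Put
$$A=1+\sup_{t>-2\tau}w(t)<\infty,\qquad\lambda=\tfrac32,\qquad s=\frac1{36A}.$$
Fix an integer $\ell_*$ with $8A\lambda^{1-\ell_*}\le s/4$. Let $\beta$ be a power of two in $[400A\gamma/s,\,800A\gamma/s]$. We take $\gamma$ small enough that $\beta\le1/16$.

**Samples.** The sample is split into a *bulk* $\Omega$ and nonempty *pieces* $Z_0,\dots,Z_{B+1}$. Let $z_b$ be the fraction of the sample in $Z_b$. Put $e_b=z_b+\dots+z_{B+1}$, and let $\mu=1-e_0$ be the fraction in $\Omega$. Each piece has an integer *length* $\ell_b$, with $\ell_0=\ell_{B+1}=0$ and $\ell_b\ge\ell_*$ otherwise. We require
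$$e_0\le\tfrac14,\qquad \beta e_b\le\lambda^{\ell_b}z_b\le4\beta e_b\quad(0\le b\le B).\tag{1}$$
For $1\le b\le B+1$, *block* $b$ has *coins* $\xi_{b,0},\dots,\xi_{b,\ell_b}$. These are functions equal to $\pm1$ on $\Omega$ and to $0$ elsewhere.

**Dictionary.** Let $h_0$ equal $1$ on the bulk and $-1$ on the pieces. Put $o_0=\mathbf 1_{Z_0}$ and $o_b=\xi_{b,\ell_b}$ for $b\ge1$. The learners of block $b$ are
$$
\begin{aligned}
h_{b,0}&=s\,(o_{b-1}-\xi_{b,0}),\\
h_{b,1}&=\lambda\mathbf 1_{Z_b}+\xi_{b,0}-\xi_{b,1},\\
h_{b,j}&=\lambda\xi_{b,j-1}-\tfrac12\xi_{b,0}-\xi_{b,j}\qquad(2\le j\le\ell_b),\\
h_{b,*}&=\tfrac12\xi_{b,0}.
\end{aligned}
$$
Block $B+1$ has only the first and the last of these. The *list* consists of $h_0$, followed by blocks $1,\dots,B+1$, each in the displayed order.

The dictionary consists of $h_0$, the block learners divided by $8$, the function $3\gamma\mathbf 1_{Z_{B+1}}$, and the constant $\gamma$. The last of these gives the sample margin $\gamma$.

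**Mechanism.** We will prove that Algorithm 1 selects the list in order. Informally, after the first round the bulk is well classified and the pieces are misclassified. The bulk still carries half of the weight, and this weight can be rearranged with almost no change in the risk.

Each learner $h_{b,j}$ forces a fresh coin to acquire a weighted bias. Along block $b$, these biases amplify the tiny weight of $Z_b$ by the factor $\lambda^{\ell_b}$. The amplified signal supplies the edges for the next block. Finally, $h_{b,*}$ repairs the piece $Z_{b-1}$ and erases the biases due to it. Biases therefore do not accumulate, and each block repairs just one piece.

## V. Proofs

We identify functions on the sample with vectors and write $\mathbb E_D$ for the sample average. Put $L(u)=\mathbb E_D\phi(u)$. The Bregman divergence of the loss is
$$\Delta(t,u)=\phi(t)-\phi(u)+w(u)(t-u)=\int_t^u\big(w(v)-w(u)\big)\,dv\ \ge0 .$$
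We use the convention $0\cdot\infty=0$, so that $\Delta(t,\infty)=\phi(t)$. For finite $u$ we have $\Delta(t,u)\le|t-u|\,|w(t)-w(u)|$.

### A. The fully-corrective step

Let $H$ be a subspace of $\mathbb R^m$. Call $u\in(-\infty,\infty]^m$ *stationary for* $H$ if it is a limit of elements of $H$ and $w(u)\perp H$.

Minimizing sequences for $L$ are bounded below, so they have convergent subsequences. Differentiating $L(u+\sigma v)$ at $\sigma=0$ for $v\in H$ shows that their limits are stationary. In particular, the margins produced in step 3 are stationary. The next lemma is a form of the Pythagorean identity for Bregman projections [4], [18].

**Lemma 1.** *Let $u$ be stationary for $H$.*

*(a) There are elements of $H$ that agree with $u$ where it is finite and are arbitrarily large elsewhere.*

*(b) We have $\mathbb E_D[w(u)u]=0$, and $L(v)-L(u)=\mathbb E_D\Delta(v,u)$ for $v\in H$.*

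*(c) If $u'\in\mathbb R^m$ and $w(u')\perp H$, then $\mathbb E_D\Delta(v,u)\le\mathbb E_D\Delta(v,u')$ for $v\in H$.*

*(d) All stationary points for $H$ have the same weights.*

*Proof.* Restriction to the finite coordinates of $u$ is a linear map on $H$. Its range is closed, and it has a linear right inverse on that range. A sequence in $H$ converging to $u$ can thus be corrected by a vanishing amount so that it agrees with $u$ on these coordinates. This proves (a).

Part (b) follows from (a) and $w(u)\perp H$.

For (c), the function $v\mapsto L(v)-\mathbb E_D\Delta(v,u')$ is constant on $H$. Hence $L(v)-L(v')\le\mathbb E_D\Delta(v,u')$ for all $v'\in H$. Let $v'\to u$ and use (b).

For (d), part (b) shows that all stationary points have the same risk. If $v\in H$ tends to another stationary point $\tilde u$, then $\mathbb E_D\Delta(v,u)\to0$. Since $w$ is continuous and monotone, this forces $w(\tilde u)=w(u)$. ∎

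### B. Numerical convergence

Let Assumption 1 hold. We first record that, for $i\ge1$,
$$i\ln2\le q_i\le q_{i+1}\le4q_i,\qquad\phi(t_i)\le2^{1-i}t_i.\tag{2}$$
Since $\kappa$ is nondecreasing, we have $i\ln2=\int_0^{t_i}\kappa\le q_i$, $q_i\le q_{i+1}$, and $t_{i+1}-t_i\le t_1\le t_i$. For the same reason, $\phi(t_i)=\int_{t_i}^\infty w\le2^{-i}/\kappa_i\le2^{1-i}t_i$. Finally, convexity of $w$ gives $\kappa_{i+1}\le2\kappa_i$.

*Proof of the upper bound in Theorem 1.* Let $u_k$ be the margin vector after round $k$. Put $L_k=L(u_k)$ and $W_k=\mathbb E_Dw(u_k)$.

Suppose that $W_k\ge2^{-i}$. We have $|w'|\le\kappa_iw$ to the left of $t_i$ and $|w'|\le\kappa_i2^{-i}$ to its right. Thus $\log(w+2^{-i})$ is $\kappa_i$-Lipschitz. For $\kappa_i|v|\le1$ this gives
$$\phi(u+v)\le\phi(u)-w(u)v+\kappa_iv^2\big(w(u)+2^{-i}\big).$$
By the margin condition, the next learner has weighted correlation at least $\gamma W_k$ in absolute value. A step of length $\gamma/(4\kappa_i)$ along it shows that
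$$L_k-L_{k+1}\ge\frac{\gamma^2W_k}{8\kappa_i}\ge\frac{\gamma^22^{-i}}{8\kappa_i}.\tag{3}$$

Next, average the inequality $\phi(u_k)\le\phi(t_i)+w(u_k)(t_i-u_k)$ and use Lemma 1(b). This gives
$$L_k\le\phi(t_i)+t_iW_k.\tag{4}$$

Say that round $k$ has *level* $i$ if $i$ is the least positive integer with $W_k\ge2^{-i}$. While the training error exceeds $\varepsilon$, we have $W_k>\varepsilon$, so the level is at most $\lceil\log_2(1/\varepsilon)\rceil$.

At level $i\ge2$, (2) and (4) give $L_k\le4\cdot2^{-i}t_i$. The same bound holds at level one, since $L_k\le\phi(0)\le\phi(t_1)+t_1$. The risk is nonnegative and nonincreasing, so (3) allows at most $32q_i/\gamma^2$ rounds of level $i$. Summing over $i$ completes the proof. ∎

### C. The algorithm on the hard instance

A *prefix of stage $b$* is an initial segment of the list that contains $h_0$ and whose next element lies in block $b$. A coin is *used* if it occurs in the prefix. For a vector $\omega$, write $\langle h\rangle=\mathbb E_D[\omega h]$ and $U_r=\langle\mathbf 1_{Z_r}\rangle$.

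The vector $\omega$ is orthogonal to a prefix of stage $b$ if and only if
$$\langle\mathbf 1_\Omega\rangle=\sum_rU_r,\qquad U_r=0\quad(r\le b-2),\tag{5}$$
and, for every used coin,
$$\langle\xi_{r,j}\rangle=\lambda^{\ell_{r-1}}U_{r-1}+\mathbf 1_{j\ge1}\lambda^jU_r.\tag{6}$$
This follows by induction along the list. Given the earlier equations, orthogonality to $h_{r,j}$ is equivalent to (6) for $\xi_{r,j}$, and orthogonality to $h_{r,*}$ is equivalent to $U_{r-1}=0$.

Fix a prefix of stage $b$. By continuity, there is $t^\circ\in(0,\tau)$ with
$$\mu\,w(t^\circ)=e_{b-1}w(-t^\circ)\le Ae_{b-1}.\tag{7}$$
Let $\alpha$ be the vector of right-hand sides of (6), evaluated at $U_r=z_r/e_{b-1}$ for $r\ge b-1$ and $U_r=0$ otherwise. It is supported on blocks $b-1$ and $b$. By (1),
$$\|\alpha\|_\infty\le8\beta,\qquad\|\alpha\|_2^2\le64\beta^2(\ell_{b-1}+\ell_b+1).\tag{8}$$

Put $\underline z=\min\{z_{b-1},z_b,z_{b+1}\}$, omitting the last term if $b=B+1$. A *certificate* for the prefix is a real function $u'$ on $\Omega$ with two properties:

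- The ratio $w(u')/w(t^\circ)$ is a probability density with respect to the uniform distribution on $\Omega$, and under this density the used coins have mean vector $\alpha$.
- Its *cost* $\mathbb E_D[\mathbf 1_\Omega\Delta(t^\circ,u')]$ is less than $t^\circ\underline z/2$.

**Lemma 2.** *Suppose that the prefix has a certificate, and let $u$ be stationary for its span. Then $1/2\le w(u)\le A$ on $Z_r$ for all $r\ge b-1$, and $w(u)\le1+m\underline z/2$ on $\Omega$.*

*Proof.* By (5), the pieces $Z_0,\dots,Z_{b-2}$ have weight zero. Delete them, keeping the normalization $1/m$. This preserves stationarity.

Extend $u'$ by the value $-t^\circ$ on the remaining pieces. By (7), the vector $w(u')$ satisfies (5) and (6). Lemma 1(c) with $v=t^\circ h_0$ now gives
$$\mathbb E_D\Delta(t^\circ h_0,u)<t^\circ\underline z/2.\tag{9}$$

The function $u$ is constant on $Z_{b-1}$, on $Z_b$, and on the union of the later pieces. Each of these sets, when nonempty, has mass at least $\underline z$. Hence $\Delta(-t^\circ,u)<t^\circ/2$ on each.

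If $w(u)<1/2$ there, integrating over $[-t^\circ,0]$ gives $\Delta(-t^\circ,u)\ge t^\circ/2$. If $w(u)>A$, then $\tau<\infty$ and $u\le-2\tau$, and integrating over $[-2\tau,-\tau]$ gives $\Delta(-t^\circ,u)\ge\tau\ge t^\circ$. Both cases are impossible.

Finally, a bulk point with $u<0$ has $\Delta(t^\circ,u)\ge t^\circ(w(u)-1)$. Together with (9), this proves the last claim. ∎

**Proposition 1.** *Suppose that (1) holds. Suppose also that, for $1\le b\le B+1$, every prefix of stage $b$ has a certificate, and that its stationary weights satisfy*
$$|\langle\xi\rangle|\le s\beta e_{b-1}/50\quad\text{for every unused coin }\xi.\tag{10}$$
*Then Algorithm 1 begins by selecting the whole list in order.*

*Proof.* In the first round, $h_0$ has correlation $1-2e_0\ge1/2$, while every other dictionary element is bounded by $3/8$. So $h_0$ is selected.

Suppose that the selected learners form a prefix of stage $b$, and put $Y=\lambda^{\ell_{b-1}}U_{b-1}$. By Lemma 2, (1) and (5),
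$$Y\ge\beta e_{b-1}/2,\qquad\langle1\rangle\le4AY/\beta,\qquad\lambda^{\ell_r}U_r\le8AY\quad(b\le r\le B).$$
Multiply all dictionary correlations by $8$. The learners already selected have correlation zero. The constant $\gamma$ and the function $3\gamma\mathbf 1_{Z_{B+1}}$ have correlation at most $96A\gamma Y/\beta\le sY/4$. By the choice of $\ell_*$, we also have $\lambda U_r\le sY/4$ for $b\le r\le B$.

First ignore the contributions of unused coins. By (6), there are three cases.

1. The next learner is $h_{b,0}$. Its correlation is $sY$, and all others are at most $sY/4$ in absolute value.
2. The next learner is $h_{b,j}$ with $j\ge1$. Its correlation is $Y+\lambda^jU_b\ge Y$. Each $h_{b,j'}$ with $j'>j$ has correlation $-Y/2$, and $h_{b,*}$ has $Y/2$. All others are at most $sY/4$.
3. The next learner is $h_{b,*}$. Its correlation is $Y/2$. That of $h_{b+1,0}$, if it exists, is $s(Y+\lambda^{\ell_b}U_b)\le9AsY=Y/4$. All others are at most $sY/4$.

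In each case, the next learner exceeds the absolute correlation of every other learner by at least $3sY/4$.

The coin coefficients of any block learner have absolute sum at most $3$. By (10), unused coins therefore change each correlation by at most $3sY/25$. The next learner still wins by at least $sY/2$. ∎

The last lemma identifies the misclassified points.

**Lemma 3.** *Suppose that $e_0$ is below a constant depending on $\phi$. Suppose also that every linear combination of coins is nonpositive on at least a third of $\Omega$. Then, in every round $k\ge1$ before the constant learner is selected, the coefficient of $h_0$ is positive. If the infimum is not attained, this holds eventually along the minimizing sequence.*

*Proof.* Choose $t'$ with $\phi(t')\le\phi(0)/10$, and require $e_0\phi(-t')\le\phi(0)/10$. Then $L_k\le L(t'h_0)\le\phi(0)/5$.

On $\Omega$, the margin equals the coefficient of $h_0$ plus a combination of coins. A nonpositive coefficient would therefore give risk at least $\mu\phi(0)/3\ge\phi(0)/4$. ∎

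### D. Lower bound on the number of rounds

*Proof of the lower bound in Theorem 1.*

**Sizes.** Put $I=\lceil\log_2(1/\varepsilon)\rceil$ and $d=\lceil\log_2(2A)\rceil$. Fix an integer $i_0>d$ such that $e_0=2^{-i_0}$ is small enough for (1) and Lemma 3. We may assume that $I\ge i_0+3$.

Let $K\ge1$ be a constant depending on $\phi$, to be fixed below. Let $\ell(i)$ be the largest integer $\ell$ with $\ell\lambda^\ell\le q_i/(K\beta)$, and put $z(i)=\beta2^{-i}\lambda^{-\ell(i)}$. For small $\gamma$ we have $\ell(i)\ge\ell_*$. By maximality and (2),
$$1\le\frac{z(i)\,q_i}{K\beta^2\ell(i)2^{-i}}\le3,\qquad\ell(i)\le\ell(i+1)\le\ell(i)+4.\tag{11}$$

Set $z_0=\beta e_0$ and, recursively, $e_b=e_{b-1}-z_{b-1}$. Define $i(b)$ by $2^{-i(b)-1}<e_b\le2^{-i(b)}$. For $b\ge1$, as long as $i(b)\le I-3$, set $z_b=z(i(b))$ and $\ell_b=\ell(i(b))$. Call the first index at which this fails $B+1$, and set $z_{B+1}=e_{B+1}$.

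Then (1) holds. Moreover, $e_{b+1}\ge(1-2\beta)e_b$ for $b\le B$, so $z_{B+1}>2^{1-I}>\varepsilon$.

**Coins.** Let $\nu$ be the least integer with $\nu>\max_b\ell_b$ and $2^\nu\ge B+1$. Assign distinct elements of the field $\mathbb F_{2^\nu}$ to the blocks. Let $\Omega$ contain each polynomial of degree at most two over this field equally often. The coins of a block are the first bits, written as signs, of the polynomial's value at the element assigned to that block.

The coins of any three blocks are then independent uniform signs. Adding a suitable constant to the polynomial flips all coins, so the hypothesis of Lemma 3 holds.

We have $B\le Q(\varepsilon)/\beta^2$, $\ell_b\le\log_\lambda(Q(\varepsilon)/\beta)$ and $Q(\varepsilon)\le4^Iq_1$. All masses have common denominator $2^I3^{\max\ell_b}/\beta$. The construction is therefore realized by a sample of size at most $(\gamma\varepsilon)^{-C}$.

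**Unused coins.** Let $H$ be the span of a prefix of stage $b$. By (5) and (6), every vector orthogonal to $H$ is orthogonal to the coins of blocks $r\le b-2$. These coins therefore lie in $H$. Hence $H$ is the sum of their span and a space $H'$ whose members depend, on $\Omega$, only on the used coins of blocks $b-1$ and $b$.

By independence, the stationary weights for $H'$ are orthogonal to every other coin. A stationary point for $H'$ is thus stationary for $H$. By Lemma 1(d), the left side of (10) is zero.

**Certificates.** Put $i=i(b-1)$. Apply Lemma 4(a) of the Appendix to the coins of blocks $b-1$ and $b$. Together with the independence above, it gives a function $\psi$ on $\Omega$ that has mean zero and correlation vector $\alpha$ with the used coins. By (8) and (11),
$$\|\psi\|_\infty^2\le3\|\alpha\|_2^2\le C_1\beta^2\ell(i)$$
for an absolute constant $C_1$. Since $\ell(i)\le\log_\lambda(Q(\varepsilon)/\beta)$, the hypothesis on $\gamma$ gives $\|\psi\|_\infty\le1/2$.

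Define $u'$ by $w(u')=(1+\psi)w(t^\circ)$. By (7), both $w(t^\circ)$ and $w(u')$ lie in $(0,2^{d-i}]$. Thus $t^\circ,u'\in[t_{i-d},\tau)$, and
$$|u'-t^\circ|\le|\log(1+\psi)|/\kappa_{i-d}\le2\|\psi\|_\infty/\kappa_{i-d}.$$
Using $1/\kappa_{i-d}\le t^\circ/q_{i-d}\le4^dt^\circ/q_i$, we bound the cost by
$$\frac{2\|\psi\|_\infty^2A2^{-i}}{\kappa_{i-d}}\le C_2\,t^\circ\,\frac{\beta^2\ell(i)2^{-i}}{q_i},\qquad C_2=2\cdot4^dAC_1 .$$

The indices $i(b)$ and $i(b+1)$, when defined, are at most $i+1$. Hence $\underline z\ge\min\{z(i),z(i+1)\}$. By (2) and (11),
$$\underline z\ge\frac{K\beta^2\ell(i)2^{-i}}{8q_i}.$$
Choosing $K>16C_2$ makes $u'$ a certificate.

**Counting.** By Proposition 1, the whole list is selected. By Lemma 3, the piece $Z_{B+1}$ has nonpositive margin throughout, so the training error stays above $\varepsilon$.

For $i_0\le i\le I-3$, the pieces with $b\ge1$ and $i(b)=i$ have total mass at least $2^{-i}/4$. By (11), their blocks contain at least
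$$\frac{2^{-i}}4\cdot\frac{\ell(i)}{z(i)}\ge\frac{q_i}{12K\beta^2}$$
learners. By (2), the sum of these numbers over $i$ is at least $c\gamma^{-2}Q(\varepsilon)$. ∎

### E. Learning rate analysis

We use the Vapnik–Chervonenkis inequalities in the following form [19, Sections 3 and 5]. Let a class of sets have growth function $\Pi$, and put $\Lambda=(\log\Pi(2m)+\log(2/\delta))/m$. Let $P_m$ be the empirical measure of $m$ independent draws from $P$. With confidence $1-\delta$, every set $F$ in the class satisfies
$$P(F)\le2P_m(F)+C\Lambda,\qquad|P(F)-P_m(F)|\le C\sqrt\Lambda.\tag{12}$$

*Proof of Theorem 2.* By Theorem 1, the algorithm uses at most $k_0=\lfloor32\gamma^{-2}Q(\varepsilon)\rfloor$ learners. Signs of linear combinations of $k_0$ dictionary elements satisfy $\Pi(2m)\le n^{k_0}(2m+1)^{k_0}$. Apply the first inequality in (12) to their error sets. ∎

*Proof of Theorem 3.* Asymptotic notation refers to $m\to\infty$ with $\gamma$ fixed.

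**Distribution.** Put
$$\zeta=200\beta^2,\qquad\theta=m^{-(p-1)/p},\qquad\ell=\lfloor(1/p-\zeta)\log_\lambda m\rfloor,\qquad B=\lfloor\lambda^\ell\rfloor .$$
Choose $\gamma_0$ so that $\zeta\le1/(5p)$. Let $\ell_b=\ell$ for $1\le b\le B$. The input space has the following parts.

- The pieces $Z_0$ and $Z_{B+1}$ are atoms of probabilities $2\beta\theta$ and $\theta$.
- For $1\le b\le B$, the piece $Z_b$ consists of a *heavy* atom of probability $z=2\beta\theta\lambda^{-\ell}$ and a *light* atom of probability $1/m$.
- The rest is the bulk, on which all coins are independent uniform signs.

We make one change to the dictionary. Each $h_{b,1}$ is replaced by two versions. The first is $(1-m^{-2})h_{b,1}$. The second is $h_{b,1}$ with its value on the light atom set to zero. There are $o(\sqrt m)$ coins and learners in total, and we pad the dictionary with zero functions to size $m$.

We have $2\beta m^\zeta\le mz\le3\beta m^\zeta$. By Chernoff bounds, with probability tending to one, every piece has empirical mass between $0.9$ and $1.1$ times its probability. Then (1) holds, and $0.9\theta\le e_b\le1.5\theta$ for all $b$.

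By (12), we may also assume that the empirical distribution of the coins on the bulk is within $m^{-1/5}$ of the uniform distribution on every halfspace. In particular, Lemma 3 applies.

**Certificates.** By (8), $\|\alpha\|_2^2\le160\beta^2\ln m$ for large $m$. Put
$$M=300\exp(\|\alpha\|_2^2)=O(m^{160\beta^2})=o(m^{1/5}).$$
Lemma 4(b) gives a density $\chi\le M$ on the bulk sample under which the used coins have mean $\alpha$. Since $Mw(t^\circ)=O(M\theta)=o(1)$, we can choose $u'\in[0,1]$ with $w(u')=\chi w(t^\circ)$.

By the assumed lower bound on $w$, both $u'$ and $t^\circ$ are within $O((M\theta)^{1/(p-1)})=O(Mm^{-1/p})$ of $1$. Also, $\mathbb E_D[\mathbf 1_\Omega|w(u')-w(t^\circ)|]=O(\theta)$. The cost is therefore
$$O(Mm^{-1/p}\theta)=O(M/m)=o(m^{\zeta-1}).$$
Since $\underline z\ge\beta m^{\zeta-1}$ and $t^\circ\to1$, the function $u'$ is a certificate.

**Unused coins.** Fix a prefix and an unused coin. Condition on the part of the input space containing each sample point, and on all used coins. By Lemma 1(d), this determines the stationary weights $\omega_i$. The values of the unused coin remain independent uniform signs.

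On the events above, Lemma 2 and (5) give
$$\sum_{i\in\Omega}(\omega_i/m)^2\le m^{\zeta-1}\langle\mathbf 1_\Omega\rangle\le2A\theta m^{\zeta-1}.$$
Whenever this bound holds, Hoeffding's inequality shows that the conditional probability that (10) fails is at most $2\exp(-c\beta^2m^{1/p-\zeta})$. A union bound covers all prefixes and coins.

**The run.** The correlation of either version of $h_{b,1}$ differs from that of $h_{b,1}$ by at most $\lambda U_b+2m^{-2}\langle1\rangle=o(\theta)$. The winning gap in the proof of Proposition 1 is at least a constant multiple of $\beta\theta$. Hence the list is still selected in order, with one of the two versions in place of each $h_{b,1}$.

If the light atom of $Z_b$ was sampled, it contributes at least $\lambda/(2m)$ to $\langle h_{b,1}\rangle$ by Lemma 2. This outweighs the factor $1-m^{-2}$, so the first version is selected. If the light atom was not sampled, the second version is selected. In both cases the selected learner is a multiple of $h_{b,1}$ on the sample, so the induction continues.

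At the end of the list, $U_0,\dots,U_B$ and all coin correlations vanish. The piece $Z_{B+1}$ is still misclassified, so $\langle1\rangle=2U_{B+1}>0$. The learner $3\gamma\mathbf 1_{Z_{B+1}}$ therefore beats the constant $\gamma$. Once it is selected, all weights vanish and the algorithm halts. The constant learner, which is $yg^*$, is never selected.

**Test error.** On an unsampled light atom, $h_0=-1$ and every other selected learner vanishes. By Lemma 3, every iterate misclassifies that atom.

Each light atom is unsampled with probability at least $1/3$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $B/4$ of them are unsampled with probability tending to one. Every iterate then has error at least
$$\frac B{4m}\ge m^{-\frac{p-1}p-2\zeta}$$
for large $m$. Moreover, $Z_{B+1}$ is misclassified for at least $B\ge m^{1/p-2\zeta}$ rounds. Since $\zeta=O(\gamma^2)$, the theorem follows. ∎

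## VI. Conclusion

On separable data, the worst-case speed of fully-corrective boosting with the losses considered here is governed by one quantity: the margin times the relative curvature of the loss, summed over dyadic weight levels. The squared hinge pays polynomially, both in rounds and in test error. The flat hinge shows that a loss can admit truncation and pay only logarithmic factors.

Two questions remain open. The first is whether the lower bound of Theorem 1 persists for fixed $\gamma$ as $\varepsilon\to0$, and likewise whether the term $C\gamma^2$ in Theorem 3 can be removed. The second is whether the lower bounds hold for $\{-1,1\}$-valued weak learners. Ours are real-valued, as in [8].

## Appendix: Densities with Prescribed Means

**Lemma 4.** *Let $\xi$ have the uniform distribution $P$ on $\{-1,1\}^N$, and let $\alpha\in\mathbb R^N$.*

*(a) There is a function $\psi$ with $\mathbb E\psi=0$, $\mathbb E[\psi\xi]=\alpha$ and $\|\psi\|_\infty\le\sqrt3\|\alpha\|_2$.*

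*(b) Let $\|\alpha\|_\infty\le1/2$ and $M=300\exp(\|\alpha\|_2^2)$. If a distribution $P'$ is within $1/M$ of $P$ on every closed halfspace, then there is a probability density $\chi\le M$ with respect to $P'$ under which $\xi$ has mean $\alpha$.*

*Proof.* Let $V$ be a centered linear combination of independent signs whose means lie in $[-1/2,1/2]$. Each summand has fourth moment at most three times its squared variance, so $\mathbb EV^4\le3(\mathbb EV^2)^2$. Hölder's inequality gives
$$\mathbb E|V|\ge(\mathbb EV^2/3)^{1/2}.\tag{13}$$

(a) By (13), the functional $a\cdot\xi\mapsto a\cdot\alpha$ has norm at most $\sqrt3\|\alpha\|_2$ on a subspace of $L^1(P)$. Extend it by the Hahn–Banach theorem, and let $\psi$ be the odd part of the function representing the extension.

(b) Let $P_\alpha$ be the product distribution with mean $\alpha$. Fix $a$, and let $F=\{a\cdot\xi\ge a\cdot\alpha\}$. Apply (13) under $P_\alpha$ to $V=a\cdot(\xi-\alpha)$. Since $\mathbb EV_+=\mathbb E|V|/2$, the Cauchy–Schwarz inequality gives $P_\alpha(F)\ge1/12$. A second application gives
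$$P_\alpha(F)^2\le P(F)\prod_j(1+\alpha_j^2).$$
Thus $P(F)\ge2/M$, and so $P'(F)\ge1/M$.

The density $\mathbf 1_F/P'(F)$ is at most $M$, and under it $a\cdot\xi$ has mean at least $a\cdot\alpha$. The mean vectors of densities bounded by $M$ form a compact convex set. We have shown that no hyperplane strictly separates $\alpha$ from this set, so $\alpha$ belongs to it. ∎
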